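# Sample Complexity of Adversary Models in Security Games: A Mean Value Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender in a Stackelberg Security Game (SSG) can fit a model of the adversary to records of past attacks. Sinha, Kar and Tambe bounded the number of records needed for two models, the parametric SUQR model and the non-parametric Lipschitz (NPL) model. We obtain both bounds from one short argument: the log loss is harmonic in complex scores, so it equals its own average over a ball of fixed radius. We provide (1) a uniform convergence theorem that uses only this fact and Hoeffding's lemma; (2) the SUQR bound, with its logarithmic factor removed; and (3) the NPL bound, by rounding the defender's strategy. No covering number of a function class is used.

## 1. Introduction

In an SSG, a defender spreads limited resources over $T$ targets and an adversary then chooses one to attack. Human adversaries do not respond optimally, so their behavior is learned from data. Sinha, Kar and Tambe [1] studied this task in the PAC model. Their main result, stated as their Theorems 2 and 3, is that accuracy $\alpha$ and confidence $1-\delta$ are achieved with

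$$O\Big(\frac1{\alpha^2}\Big(\log\frac1\delta+T\log\frac T\alpha\Big)\Big)\quad\text{samples for generalized SUQR,}\tag{1}$$

$$O\Big(\frac1{\alpha^2}\Big(\log\frac1\delta+\frac{T^{T+1}}{\alpha^T}\Big)\Big)\quad\text{samples for NPL.}\tag{2}$$

Their proof has many parts. Both bounds rest on Haussler's uniform convergence theorem [2]. Bound (1) also uses a direct-sum decomposition of function spaces. Bound (2) uses a product inequality for capacities, the Kolmogorov–Tikhomirov entropy estimate [3], two identities for Eulerian numbers and Bernstein's inequality. All of this serves to approximate the hypotheses by finitely many functions and to count those functions.

Our *first contribution* replaces that approximation with an identity. The estimation error of a hypothesis is exactly the average error of its complex perturbations of size at most one. One integral therefore controls all hypotheses at once, and the number of samples depends only on the dimension of the class (Theorem 1).

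Our *second contribution* is to deduce (1) by observing that SUQR has dimension $T$. The perturbations do not shrink with $\alpha$, so the term $T\log(T/\alpha)$ improves to $T$, which is optimal.

Our *third contribution* is to deduce (2) from the same theorem, applied to step functions.

Section 5 contains the whole proof. For completeness, Section 7 and Appendix A recover the two remaining theorems of [1].

## 2. Related Work

SUQR is due to Nguyen et al. [4]. Haghtalab et al. [5] learn the parameters of a behavioral model from the responses to three defender strategies. Like [1], we allow arbitrary data distributions and do not assume that the model is correct. We know of no later proof of (1) and (2) in the literature.

Standard tools give other routes. A parameter grid with a union bound [6, Chapter 4] yields (1), but on step functions it misses (2) by a factor $\log(1/\alpha)$. The partition argument of Xu and Mannor [7] yields (2), but it is exponential in $T$ and so misses (1). We borrow its idea of rounding the instances. Chaining [8] yields both through nets at all scales, and it gives Theorem 1 without the factor $\log M$. What we offer as new is thus the proof of Theorem 1, which serves both models and uses no nets.

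Averaging over perturbed hypotheses is the PAC-Bayes method [9], and Catoni and Giulini [10] exploit its exactness in linear problems. The closest works for nonlinear losses are by Nakakita [11] and Lemire Paquin et al. [12]. They use real perturbations and bound the resulting remainder by Rademacher complexity. With complex perturbations there is no remainder. Watanabe [13, Chapter 5] earlier used complex extensions of log likelihoods to control empirical processes, and bounding a supremum by an integral through the mean value property is classical in complex analysis.

## 3. SSG Preliminaries

There are $T\ge2$ targets and $K\le T$ resources. The defender's mixed strategies form the set

$$X=\Big\{x\in[0,1]^T:\ \sum_j x_j\le K\Big\}.$$

Fix $M\ge2$. A *hypothesis* is a Borel map $h:X\to[-M/2,M/2]^T$ with $h_T=0$. It predicts an attack on target $j$ with probability $q^h_j(x)\propto e^{h_j(x)}$.

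**Generalized SUQR:** This class contains all hypotheses of the form $h_j(x)=w(x_j-x_T)+c_j$, where $c_T=0$.

**NPL:** This class contains all hypotheses with $|h_j(x)-h_j(x')|\le\hat K\|x-x'\|_1$ for all $j,x,x'$, where $\hat K>0$ is given. Using another $l_p$ norm gives a subclass, so those cases are covered too.

As in [1], the $O$ notation treats $M$ and $\hat K$ as constants.

## 4. Learning Framework for SSG

The data are $m$ independent pairs $(x^k,y^k)$ drawn from an arbitrary distribution $p$ on $X\times\{1,\dots,T\}$. The loss of a score vector $a$ when target $y$ is attacked is

$$l(y,a)=\log\Big|\sum_{j=1}^T e^{a_j-a_y}\Big|.$$

For real $a$ this is the negative log likelihood used in [1]. The modulus lets us insert complex $a$ as well. The true risk, empirical risk and estimation error are

$$r_h=\mathbb E\,l(y,h(x)),\qquad \hat r_h=\frac1m\sum_{k=1}^m l(y^k,h(x^k)),\qquad D(h)=\hat r_h-r_h.$$

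**PAC learnability:** Following [1], a class $\mathcal H$ is *$(\alpha,\delta)$-PAC learnable*, for $\alpha,\delta\in(0,1)$, if

$$\Pr\big(\forall h\in\mathcal H:\ |D(h)|<\alpha/3\big)>1-\delta/2\tag{3}$$

and some algorithm minimizes $\hat r_h$ to within less than $\alpha/3$ with probability above $1-\delta/2$. Its output then has risk within $\alpha$ of the best in $\mathcal H$, with probability above $1-\delta$. Exact minimizers exist for both classes (Section 6), so the task is to prove (3).

**Two basic facts:** Write $\|g\|=\sup_{x,j}|g_j(x)|$. Moving each real score by at most $t$ multiplies each term $e^{a_j-a_y}$ by a factor in $[e^{-2t},e^{2t}]$. Hence, for real arguments,

$$|l(y,a)-l(y,a')|\le2\|a-a'\|_\infty,\qquad |D(h)-D(h')|\le4\|h-h'\|.\tag{4}$$

Next, if the loss of a fixed $g$ always lies within $R$ of a constant, Hoeffding's lemma [14] gives

$$\mathbb E\,e^{\lambda D(g)}\le e^{\lambda^2R^2/(2m)}\qquad\text{for all }\lambda\in\mathbb R.\tag{5}$$

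## 5. Sample Complexity

We begin with a result for every finite-dimensional class and then apply it to the two models.

**Theorem 1.** *Let $\mathcal H$ be a class of hypotheses whose linear span has dimension at most $d$. For every $\epsilon>0$,*

$$\Pr\big(\exists h\in\mathcal H:\ |D(h)|\ge\epsilon\big)\le 2M^{2d}\exp\Big(-\frac{m\epsilon^2}{18M^2}\Big).$$

*Proof.* Let $V$ be the complex span of $\mathcal H$, and put

$$B=\{b\in V:\|b\|\le1\},\qquad \Omega=\{g\in V:\|g\|\le M,\ \|\operatorname{Im}g\|\le1\}.$$

Normalize Lebesgue measure on $V$ so that $B$ has volume 1. Every $h\in\mathcal H$ is real and $M/2+1\le M$, so $h+B\subseteq\Omega\subseteq MB$. In particular, $\Omega$ has volume at most $M^{2d}$.

*The loss is bounded on $\Omega$.* For $g\in\Omega$, each $e^{g_j(x)}$ has modulus at most $e^M$ and real part at least $e^{-M}\cos1\ge e^{-M}/2$. Thus

$$\tfrac12Te^{-M}\le\Big|\sum_j e^{g_j(x)}\Big|\le Te^M.\tag{6}$$

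Taking logarithms and subtracting $\operatorname{Re}g_y(x)$ shows that $l(y,g(x))$ lies within $2M+\log2\le3M$ of $\log T$. This also justifies each use of Fubini's theorem below.

*The error equals its average.* Fix $h\in\mathcal H$, $b\in B$ and $(x,y)$. The map $\zeta\mapsto l(y,h(x)+\zeta b(x))$ is the log modulus of an entire function, which by (6) has no zero in $|\zeta|\le1$. The map is therefore harmonic near that disc, and its value at $0$ is its mean over the unit circle. Since $D$ is linear in the loss,

$$D(h)=\frac1{2\pi}\int_0^{2\pi}D(h+e^{it}b)\,dt.$$

Integrate over $b\in B$. The linear map $b\mapsto e^{it}b$ sends $B$ onto itself and hence preserves volume, so

$$D(h)=\int_B D(h+b)\,db.$$

*One integral controls all hypotheses.* For $\lambda>0$ and every $h\in\mathcal H$, Jensen's inequality gives

$$\cosh(\lambda D(h))\le\int_B\cosh(\lambda D(h+b))\,db\le\int_\Omega\cosh(\lambda D(g))\,dg=:W.$$

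The random variable $W$ does not depend on $h$, and (5) gives $\mathbb EW\le M^{2d}e^{9\lambda^2M^2/(2m)}$. If some $h$ has $|D(h)|\ge\epsilon$, then $W\ge e^{\lambda\epsilon}/2$. Markov's inequality with $\lambda=m\epsilon/(9M^2)$ finishes the proof. ∎

The proof places the failure event inside a measurable event, so no measurability condition on the class is needed.

### 5.1 Parametric case: Generalized SUQR

**Theorem 2.** *Generalized SUQR is $(\alpha,\delta)$-PAC learnable whenever*

$$m>\frac{162M^2}{\alpha^2}\Big(\log\frac4\delta+2T\log M\Big).$$

*Its sample complexity is thus $O(\alpha^{-2}(\log(1/\delta)+T))$, which implies (1).*

*Proof.* The hypotheses are linear in the $T$ parameters $w,c_1,\dots,c_{T-1}$. Apply Theorem 1 with $d=T$ and $\epsilon=\alpha/3$. ∎

Appendix B shows that this order is optimal. Standard SUQR is linear in three weights, so its bound is independent of $T$.

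*Remark.* For (1) alone, real averaging suffices, by the shrinking device of Blum and Kalai [15]. The SUQR class $\mathcal H$ is convex. Put $s=\alpha/(24M)$. If $|D(h)|\ge\alpha/3$, then (4) gives $|D|\ge\alpha/6$ on $(1-s)h+s\mathcal H$, which fills at least a fraction $s^T$ of $\mathcal H$. Real losses lie within $M$ of $\log T$, so by (5) the expected fraction of $\mathcal H$ on which $|D|\ge\alpha/6$ is at most $2e^{-m\alpha^2/(72M^2)}$. Markov's inequality bounds the failure probability by $2s^{-T}e^{-m\alpha^2/(72M^2)}$, which gives (1).

### 5.2 Non-Parametric Lipschitz case

**Theorem 3.** *Let $\kappa=e(1+24K\hat K)$. The NPL class is $(\alpha,\delta)$-PAC learnable whenever*

$$m>\frac{648M^2}{\alpha^2}\Big(\log\frac4\delta+2T\Big(\frac\kappa\alpha\Big)^T\log M\Big).$$

*Proof.* Let $\pi:X\to X$ round each coordinate down to a multiple of $\eta=\alpha/(24\hat KT)$. Every NPL hypothesis satisfies $\|h-h\circ\pi\|\le\hat KT\eta=\alpha/24$. By (4),

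$$|D(h)-D(h\circ\pi)|\le\alpha/6.$$

The entries of $\pi(x)/\eta$ are nonnegative integers with sum at most $n=\lfloor K/\eta\rfloor$. So the number of values of $\pi$ is at most

$$\binom{n+T}{T}\le\Big(\frac{e(n+T)}T\Big)^T\le\Big(\frac\kappa\alpha\Big)^T.$$

The hypotheses $h\circ\pi$ therefore span a space of dimension at most $T(\kappa/\alpha)^T$. Apply Theorem 1 to them with $\epsilon=\alpha/6$. ∎

Since $\kappa^T\le e^\kappa T!\le e^\kappa T^T$, this is bound (2) for any fixed number of resources.

If $K$ grows with $T$ in the range $K+1\le T/2$ allowed in [1], then $\kappa\le e+33\hat KT$. We then obtain (2) up to a factor $C^T$, with $C$ depending only on $\hat K$. The $O$ notation of [1] suppresses such a factor as well: its Lemmas 3 and 4, at the scale its Theorem 1 requires, produce at least $(45\hat KT/\alpha)^T$ in place of $(T/\alpha)^T$. Appendix B shows that a factor of this kind is unavoidable.

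## 6. Learning Algorithm

The empirical risk minimizers are those of [1]. For SUQR, one minimizes a continuous convex function over a compact convex set.

For NPL, one first optimizes the finitely many values $v_{jk}=h_j(x^k)$ under the range and pairwise Lipschitz constraints. This is again a convex problem on a compact set. McShane's formula [16], truncated to respect the range, then gives

$$h_j(x)=\min\Big\{\frac M2,\ \min_k\big(v_{jk}+\hat K\|x-x^k\|_1\big)\Big\}\qquad(j<T).$$

This is a minimum of $\hat K$-Lipschitz functions, takes values in $[-M/2,M/2]$ and equals $v_{jk}$ at $x^k$. It is therefore an exact minimizer within NPL.

## 7. Utility Bounds

The utility guarantee also has a short proof, on the same plan as in [1]. Let $q^p(x)$ be the true attack distribution, and put $u^h(x)=x^\top Uq^h(x)$ and $u^p(x)=x^\top Uq^p(x)$. We scale the payoff matrix so that $\|U^\top x\|_\infty\le1$ on $X$, as the proof in [1] does implicitly. Let $\tilde x$ maximize $u^h$ and let $x^*$ maximize $u^p$.

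Suppose the best hypothesis $h^*$ satisfies $\mathbb E\,\mathrm{KL}(q^p\|q^{h^*})\le\epsilon^*$, and put $\Delta=(\alpha+\epsilon^*)^{1/3}$. The assumptions of [1] are:

1. Each $h_j$ is $\hat K$-Lipschitz and $q^p$ is $L$-Lipschitz, in the $l_1$ norm.
2. The $l_1$ balls of radius $\epsilon$ around $x^*$ and $\tilde x$ each have probability greater than $\Delta$.

**Theorem 4.** *Let $\gamma=\sqrt2\Delta+(L+\hat K)\epsilon$. Under these assumptions, on the PAC event $r_h-r_{h^*}<\alpha$,*

$$u^h(\tilde x)\ge u^p(x^*)-\gamma\qquad\text{and}\qquad u^p(\tilde x)\ge u^p(x^*)-2\gamma.$$

*Proof.* When the scores move in direction $v$, the probability $q_j$ has derivative $q_j(v_j-\bar v)$, where $\bar v=\sum_jq_jv_j$. By Cauchy–Schwarz, $\sum_jq_j|v_j-\bar v|\le\|v\|_\infty$. So $\psi(x)=\|q^p(x)-q^h(x)\|_1$ is $(L+\hat K)$-Lipschitz.

Pinsker's inequality, $\|q-q'\|_1^2\le2\,\mathrm{KL}(q\|q')$, gives

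$$\mathbb E\psi^2\le2\big(\mathbb E\,\mathrm{KL}(q^p\|q^{h^*})+r_h-r_{h^*}\big)\le2\Delta^3.$$

Each of the two balls therefore contains a point with $\psi\le\sqrt2\Delta$, and so $\psi\le\gamma$ at both centers. Since $|u^h-u^p|\le\psi$,

$$u^p(\tilde x)+\gamma\ge u^h(\tilde x)\ge u^h(x^*)\ge u^p(x^*)-\gamma.\qquad∎$$

The first conclusion implies Theorem 4 of [1], which has $(L+1)\epsilon+2\sqrt2\Delta+6\hat K\epsilon$ in place of $\gamma$.

## 8. Conclusion

Both sample complexity bounds of Sinha, Kar and Tambe follow from one mean value identity and a count of dimensions. For SUQR one counts parameters, and for NPL one counts the values of a step function. The argument does not use the form of the features, so it applies unchanged to any logit model whose scores are bounded and linear in finitely many parameters.

## Appendix

The proofs of Theorems 1–4 use nothing below.

### A. The capacity bound

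Theorem 1 of [1] is the intermediate result that Section 5 bypasses. We recover it by the textbook argument and claim no novelty here.

Let $\mathcal C$ be the supremum, over distributions $P$ on $X$, of the $\alpha/(96T)$-covering number of $\mathcal H$ for the distance $\int\frac1{T-1}\sum_{j<T}|h_j-h'_j|\,dP$. The claim is that (3) holds for any permissible (suitably measurable) class once $m\ge576M^2\alpha^{-2}\log(8\mathcal C/\delta)$.

Put $S=\sup_h|D(h)|$ and $f_h(x,y)=l(y,h(x))-\log T\in[-M,M]$. For independent random signs $\sigma_k$ and $\lambda>0$, symmetrization [17, Lemma 2.3.1] gives

$$\mathbb Ee^{\lambda S}\le\mathbb E\exp\Big(2\lambda\sup_h\Big|\frac1m\sum_k\sigma_kf_h(x^k,y^k)\Big|\Big).$$

Fix the data and take a cover for the empirical distribution. By (4), restricting to this cover lowers the supremum by at most $\alpha/48$. Summing Hoeffding's lemma over the cover and both signs gives

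$$\mathbb Ee^{\lambda S}\le2\mathcal C\exp\big(\lambda\alpha/24+2\lambda^2M^2/m\big).$$

With $\lambda=m\alpha/(16M^2)$, Markov's inequality yields $\Pr(S\ge\alpha/3)\le2\mathcal Ce^{-m\alpha^2/(128M^2)}<\delta/2$. ∎

### B. Lower bounds for condition (3)

**SUQR.** Let $p_j$ and $\hat p_j$ be the true and empirical frequencies of attacks on target $j$. Taking $w=0$ and suitable signs $c_j=\pm1$ for $j<T$ gives

$$D(h)=\sum_{j<T}|\hat p_j-p_j|\ge\tfrac12\sum_{j\le T}|\hat p_j-p_j|.$$

So (3) entails learning an arbitrary distribution on $T$ points to total variation distance $\alpha/3$, with probability $1-\delta/2$. For $\alpha,\delta$ below an absolute constant, this requires $\Omega(\alpha^{-2}(T+\log(1/\delta)))$ samples (see [18]), which matches Theorem 2.

**NPL.** Let $x$ be uniform on $[0,K/T]^T$ and let $y=T$. Given the data, define an NPL hypothesis by

$$h_j(x)=\min\Big\{\alpha,\ \hat K\min_k\|x-x^k\|_1\Big\}\qquad(j<T).$$

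Its loss equals $\log T$ on the data and is never smaller. Outside the $l_1$ balls of radius $\alpha/\hat K$ around the data, its loss is $\log(1+(T-1)e^\alpha)\ge\log T+\alpha/2$. These balls have total probability at most

$$m\,\frac{(2\alpha/\hat K)^T}{T!}\Big(\frac TK\Big)^T\le m\Big(\frac{2e\alpha}{K\hat K}\Big)^T.$$

If this is at most $1/3$, then $|D(h)|\ge\alpha/3$. Hence (3) requires

$$m>\frac13\Big(\frac{K\hat K}{2e\alpha}\Big)^T.$$

For $K=T/4$, $\hat K>8e$ and fixed $\alpha,\delta$, this exceeds the expression in (2) by a factor exponential in $T$. When $K$ is proportional to $T$, bound (2) must therefore be read with the factor $C^T$ described in Section 5.2.
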